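# How Many Landmark Edges Does a Time-Decayed Line Graph Need? Sharp Bounds for the Temporal Block Model

Claude

*Autonomous unpublished manuscript*

## Abstract

The time-decayed line graph (TDLG) of Chanpuriya et al. (2022) describes each edge of a temporal network by its proximities to all $m$ edges. Those authors ask whether proximities to a few *landmark* edges would suffice, and suggest effective resistance as a guide. We answer this question for mean-edge node embeddings of their temporal stochastic block model. The model has $n$ nodes and $m=\Delta n$ edges. We take $\log^2 n\le\Delta\le n/\log n$, with time variances that are both positive or both zero.

If the model has any community structure, then $(1+o(1))\,n\log(1/\varepsilon)/(C\Delta)$ landmarks are necessary and sufficient for a linear classifier to reach error $\varepsilon$, for $\log^2\Delta/\Delta\le\varepsilon=o(1)$. The constant $C$ has an explicit variational formula, and landmarks may be chosen with knowledge of the graph and its communities. Exact linear separation needs $(1-o(1))\,n\log\Delta/(C\Delta)$ landmarks. This is tight on several families, including the parameters of the original running example. When $\Delta=n^{o(1)}$, selection by effective resistance needs $\Omega(n\log n/\Delta)$ landmarks for exact separation by any classifier.

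## 1 Introduction

Temporal networks record which entities interact and when. Chanpuriya et al. (2022) embed such a network by giving each interaction one feature for every other interaction. The feature is large when the two share an endpoint and are close in time. These vectors are passed to a linear classifier, or averaged over incident edges to represent nodes. In support of the method, the authors introduce a temporal stochastic block model (TSBM) and prove that its two communities receive different node embeddings. Their proof uses all $m$ features, replaces the graph by its expectation, and assumes zero time variance.

The method has as many features as the network has edges. The original paper closes by asking whether one can keep only the proximities to selected edges, such as those of high effective resistance. Two issues make it hard to tell how far this idea can go. First, a selection rule sees the graph, so it can exploit accidents of the sample. Second, the features of landmarks that share a node combine into a new function of time, so the value of a landmark depends on the others.

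We determine the limit on sampled TSBMs, with positive time variance allowed. The main result is a lower bound that holds simultaneously for all landmark sets and all linear classifiers. Its constant is the best amount of information per landmark that a sparse combination of time kernels can extract. A construction from matchings attains this constant. We also show that effective resistance loses an unbounded factor on sparse graphs. Table 1 summarizes the results.

| Landmarks | Goal | Number of features |
|---|---|---|
| All edges (Chanpuriya et al., 2022) | Distinct embeddings in expectation, zero variance | $\Delta n$ |
| Best choice | Linear error $\varepsilon$, with $\log^2\Delta/\Delta\le\varepsilon=o(1)$ | $\sim n\log(1/\varepsilon)/(C\Delta)$ |
| Any choice | Exact linear separation | $\ge(1-o(1))\,n\log\Delta/(C\Delta)$ |
| Best choice, families of Proposition 4.6 | Exact linear separation | $\sim n\log\Delta/(C\Delta)$ |
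| Effective resistance, $\Delta=n^{o(1)}$ | Exact separation, any classifier | $>n\log n/(20\Delta)$ |

*Table 1: Feature counts under the assumptions of Section 2. The last four rows are proved here and hold with high probability.*

Our constructions use the community labels and the model parameters. Their purpose is to show that the lower bound cannot be raised.

## 2 Methodology

We first recall the model and the embedding, both due to Chanpuriya et al. (2022).

**Definition 1 (Temporal SBM).** The $n$ nodes are split evenly into communities $U$ and $V$. Each period $i\in\{1,2\}$ contributes $\alpha_i\Delta n/4$ edges inside each community and $(1-\alpha_i)\Delta n/2$ edges between them. Each edge is an independent uniform pair of distinct nodes of the required type, so parallel edges may occur. Edges of period $i$ have independent times with law $\rho_i=\mathcal N(\mu_i,\sigma_i^2)$.

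Let $\rho=\rho_1+\rho_2$, a measure of mass 2. Define the *assortativity* $\theta(t)$ at time $t$ by
$$\theta\rho=(2\alpha_1-1)\rho_1+(2\alpha_2-1)\rho_2 .$$
Then $|\theta|\le\theta_0$ for a constant $\theta_0<1$.

**Assumptions.** The parameters $\alpha_i\in(0,1)$, $\mu_i$, $\sigma_i$ and the decay scale $\sigma_t>0$ are fixed. The variances are both positive or both zero. We let $n\to\infty$ with $\log^2n\le\Delta\le n/\log n$, and write $p=\Delta/n$. Finally, $\theta$ is not zero $\rho$-almost everywhere. This excludes only the models in which no time carries community structure.

Write $K(t)=\exp(-t^2/2\sigma_t^2)$. The TDLG adjacency matrix is $A_{ej}=|e\cap j|\,K(t_e-t_j)$, where $|e\cap j|$ counts shared endpoints. The *mean-edge embedding* $X_u$ of a node $u$ of degree $d_u$ is the average of the rows of $A$ over the edges at $u$.

**Definition 2 (Landmark Complexity).** For a set $S$ of edges, let $X_{u,S}$ be $X_u$ restricted to the columns in $S$. A linear classifier has score $\langle w,X_{u,S}\rangle-b$. It is correct at $u\in U$ if the score is positive, and at $u\in V$ if the score is negative. Let $k(\varepsilon)$ be the least $|S|$ for which some linear classifier errs on at most $\varepsilon n$ nodes.

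**Node functions.** Given $S$ and $w$, attach to each node $v$ the function
$$f_v(t)=\sum_{j\in S,\ j\ni v}w_jK(t-t_j).$$
Expanding $|e\cap j|$ gives
$$d_u\langle w,X_{u,S}\rangle=\sum_{e\ni u}f_u(t_e)+Y_u,\qquad Y_u=\sum_{e=\{u,v\}}f_v(t_e).\tag{1}$$
The first sum vanishes unless $u$ is an endpoint of a landmark. If $v$ lies on $r$ landmarks, then $f_v$ belongs to $\mathcal F_r$, the set of linear combinations of at most $r$ translates of $K$ centered in the support of $\rho$.

**Definition 3 (Information per Landmark).** For $s\in(0,1)$, let
$$\Gamma_s(f)=\int\Big[s(1+\theta)\big(1-e^{-(1-s)f}\big)+(1-s)(1-\theta)\big(1-e^{sf}\big)\Big]d\rho .$$
Set
$$C_r=\sup_{s\in(0,1),\ f\in\mathcal F_r}\Gamma_s(f),\qquad C=\sup_{r\ge1}\frac{2C_r}{r}.$$
Define $C^+\le C$ in the same way, with $f$ restricted by $\int f\,d\rho\ge0$.

Here $C_r$ measures the Chernoff information that a node on $r$ landmarks can supply. Such a node costs $r/2$ landmarks. The restriction in $C^+$ lets the endpoints of the landmarks classify themselves correctly through the first sum in (1).

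We will use two elementary bounds. The first follows from $1-e^{-y}\le y$, and the second holds for $s\in[\delta,1-\delta]$:
$$\Gamma_s(f)\le2s(1-s)\int\theta f\,d\rho,\qquad \Gamma_s(f)\le4-\delta(1-\theta_0)\int e^{\delta|f|}\,d\rho.\tag{2}$$

## 3 Demonstrative Example

The running example of Chanpuriya et al. has $\alpha_1=0.9$, $\alpha_2=0.1$ and $\sigma_1=\sigma_2$. Its communities disappear if time is ignored. For these parameters, our results give
$$k(0)=(1+o(1))\,\frac{n\log\Delta}{C\Delta}.$$
The feature space can therefore shrink by a factor of order $\Delta^2/\log\Delta$, and no further.

The constant is easy to compute at zero variance with $\mu_1\ne\mu_2$. Put $\gamma=K(\mu_1-\mu_2)$. Two translates of $K$ represent every function on $\{\mu_1,\mu_2\}$, so $C=\max\{2C_1,C_2\}$. Pointwise maximization gives
$$C_2=\max_s\sum_{i=1}^2 2\big[s\alpha_i+(1-s)(1-\alpha_i)-\alpha_i^s(1-\alpha_i)^{1-s}\big]=0.8 .$$
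A single translate takes the values $(a,\gamma a)$ or $(\gamma a,a)$. As $\gamma\to0$ it sees only one period, and
$$2C_1\to2\max_s\big[1.8s+0.2(1-s)-1.8^s\,0.2^{1-s}\big]\approx0.826 .$$
As $\gamma\to1$ it becomes constant, and $C_1\to0$ because $\int\theta\,d\rho=0$. These limits follow by continuity: values of $s$ near $0$ or $1$ contribute little, and for other $s$ the second bound in (2) keeps $a$ bounded.

The best arrangement of landmarks thus depends on the decay scale. With fast decay, a matching taken from one period is asymptotically optimal. With slow decay, paths and cycles that alternate between the periods are asymptotically optimal. Matchings then lose an unbounded factor as $\gamma\to1$, since the proof of our lower bound applies to them with $2C_1$ in place of $C$.

## 4 Theoretical Discussion

Throughout, $\varepsilon=\varepsilon_n\ge0$ tends to zero and
$$\ell=\log\min\{1/\varepsilon,\Delta\}.$$
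Proposition 4.6 below shows that $C>0$.

**Proposition 4.1 (Lower Bound for All Landmark Sets).** *With high probability,*
$$k(\varepsilon)\ge(1-o(1))\,\frac{n\ell}{C\Delta}.$$
*If the classifier may be an arbitrary function of $X_{u,S}$, then $(1-o(1))\,n\ell/(8\Delta)$ landmarks are still necessary.*

We work in a Poisson version of the model. Each pair of nodes carries an independent Poisson process of edge times. Its intensity is $p(1+\theta)\rho$ within a community and $p(1-\theta)\rho$ across communities.

Conditioning on the six edge counts of Definition 1 recovers the TSBM. Each count is within $O(\Delta)$ of its Poisson mean, so the conditioning event has probability $\Omega((\Delta n)^{-3})=\Omega(n^{-6})$. Call an event *very likely* if it fails with probability $O(n^{-7})$ in the Poisson model. Such events hold with high probability in the TSBM. For example, very likely every degree is $(2+o(1))\Delta$.

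The main difficulty is that the weights are arbitrary. They may span many orders of magnitude, and an ordinary large deviation estimate is not uniform over such weights. We begin by clipping each node function at a quantile. For $\zeta\in(0,1)$, let $a$ be the least nonnegative number with $\rho(|f|>a)\le\zeta$, and let $\bar f$ be $f$ clipped to $[-a,a]$. Then $\rho(|f|\ge a)\ge\zeta$, and clipping commutes with scalar multiplication.

**Lemma 4.2 (Clipping Gains Little).** *Fix $r$ and $\delta\in(0,1/2)$. For all sufficiently small $\zeta$, every $f\in\mathcal F_r$ and $s\in[\delta,1-\delta]$ satisfy $\Gamma_s(\bar f)\le C_r+\delta$.*

The proof is in Appendix A.1. The next lemma is the core of the argument. It includes a small multiplicative slack, which absorbs the division by $d_u$.

**Lemma 4.3 (Error of a Fixed Classifier).** *For every $\eta>0$ there are $\kappa\in(0,1)$ and $x_0$ with the following property. Let $W$ be a fixed set of nodes, with fixed functions $f_v\in\mathcal F_{r_v}$ for $v\in W$ and $f_v=0$ elsewhere. Suppose that $r_v\ge1$, $\sum_v r_v\le2k$ and $x:=pk\ge x_0$. Let $Y_U$ and $Y_V$ have the laws of $Y_u$ for $u\in U\setminus W$ and $u\in V\setminus W$. Put $\psi_\pm(y)=y\pm\kappa|y|$. Then, for every $\tau\in\mathbb R$,*
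$$\max\big\{\Pr[\psi_+(Y_U)\le\tau],\ \Pr[\psi_-(Y_V)\ge\tau]\big\}\ge e^{-(C+\eta)x}.$$

*Proof.* We change the edge intensities so that one of the two events has constant probability, and then pay for the change.

Let $p\nu_v^U\rho$ and $p\nu_v^V\rho$ be the intensities of edges to $v$ from a node of $U$ and from a node of $V$. We replace the densities $\nu$ by densities $q$, at cost
$$H(q\mid\nu)=\int\big(q\log(q/\nu)-q+\nu\big)\,d\rho .$$
Write $H_v^U$ and $H_v^V$ for the two costs at $v$. Fix a small $\delta$, and take $\zeta\le\delta$ so that Lemma 4.2 holds for all $r\le4/\delta$. Constants below depend only on $\delta$, $\zeta$ and the model.

*Step 1: new intensities.* If $r_v>4/\delta$, set $q_v^U=q_v^V=0$. Each cost is at most $4\le\delta r_v$.

Otherwise, drop the subscript $v$ and assume $v\in U$. The case $v\in V$ is the same, because replacing $\theta$ by $-\theta$ turns $\Gamma_s(f)$ into $\Gamma_{1-s}(-f)$. Attach an independent uniform mark to each edge time, so that $\rho$ has no atoms. Choose a set $Z$ of measure $\zeta$ with
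$$\{|f|>a\}\subseteq Z\subseteq\{|f|\ge a\}.$$
For constants $L\ge1\ge c>0$ to be determined, call a pair $(q^U,q^V)$ *admissible* if

- $0\le q^U,q^V\le L$;
- $q^U=0$ on $Z\cap\{f>0\}$, and $q^V=0$ on $Z\cap\{f<0\}$;
- $\int\bar f\,(q^U-q^V)\,d\rho\le-ca$.

Fix $s\in[\delta,1-\delta]$. Let $h=\lambda\bar f$ maximize $\Gamma_s$ over $\lambda\in\mathbb R$, with $h=0$ if $a=0$. We have $\Gamma_s(h)\ge0$, and $|h|$ takes its maximum value throughout $Z$. So (2) bounds $|h|$ by a constant $L_0$. Put
$$q^U=(1+\theta)e^{-(1-s)h},\qquad q^V=(1-\theta)e^{sh}.$$
Stationarity in $\lambda$ gives $\int\bar f(q^U-q^V)\,d\rho=0$. Substituting into the costs,
$$sH^U+(1-s)H^V=\Gamma_s(h)\le C_r+\delta .$$

Now set $q^U$ to zero on $Z\cap\{f>0\}$ and $q^V$ to zero on $Z\cap\{f<0\}$. Each cost rises by at most $2\zeta$. The integral $\int\bar f(q^U-q^V)\,d\rho$ falls by at least $a\zeta(1-\theta_0)e^{-L_0}$. The resulting pair is admissible with $L=2e^{L_0}$ and $c=\zeta(1-\theta_0)e^{-L_0}$.

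The admissible pairs form a convex set, and $H$ is convex in $q$. By the minimax theorem, a single admissible pair has $sH^U+(1-s)H^V\le C_r+4\delta$ for all $s\in[\delta,1-\delta]$. For this pair,
$$(1-\delta)\max\{H^U,H^V\}\le C_r+4\delta\le(C/2+4\delta)\,r .$$
Summing over $v$ and taking $\delta$ small gives
$$p\sum_vH_v^U\le(C+\eta/2)x,\qquad p\sum_vH_v^V\le(C+\eta/2)x.\tag{3}$$

*Step 2: the scores cross with constant probability.* Let $Q$ be the law under which the two families of edges are independent and have the new intensities. Every edge from the $U$ node has $f_v\le\bar f_v$, and every edge from the $V$ node has $f_v\ge\bar f_v$. Both maps $\psi_\pm$ are increasing, $\psi_+$ is subadditive, and $\psi_-$ is superadditive. Hence
$$\psi_+(Y_U)-\psi_-(Y_V)\le\sum_v\xi_v .$$
Here $\xi_v$ is the sum of $\psi_+(\bar f_v)$ over the $U$ edges at $v$, minus the sum of $\psi_-(\bar f_v)$ over the $V$ edges at $v$. Nodes with $r_v>4/\delta$ or $a_v=0$ contribute nothing, and we discard them.

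The $\xi_v$ are independent compound Poisson variables. Their jumps have size at most $2a_v$ and total intensity at most $4Lp$. With $\kappa=c/(8L)$, admissibility gives
$$\mathbb E\,\xi_v\le-cpa_v/2,\qquad \operatorname{Var}\xi_v\le16Lpa_v^2 .$$
The bound on the mean forces the jumps below $-ca_v/(16L)$ to have intensity at least $cp/8$.

If fewer than $\lceil1/p\rceil$ nodes remain, there are no jumps at all with probability at least $e^{-8L}$. Otherwise, let $W_1$ be the $\lceil1/p\rceil$ nodes with the largest $a_v$, and let $a_*$ be the smallest of their values. Put $M=16L/c$. With probability bounded below by a constant, $W_1$ produces exactly $\lceil M^2\rceil$ jumps, each below $-a_*/M$. On this event $\sum_{v\in W_1}\xi_v\le-Ma_*$.

The sum over the other nodes is independent of this event. It has mean $-\mu\le0$ and variance at most $(32L/c)\,a_*\mu$. By Chebyshev's inequality, it exceeds $Ma_*$ with probability at most
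$$\frac{(32L/c)\,a_*\mu}{(Ma_*+\mu)^2}\le\frac{8L}{cM}=\frac12 .$$
In both cases, $Q[\psi_+(Y_U)\le\psi_-(Y_V)]\ge c'$ for a constant $c'>0$. So one of the two events in the lemma has $Q$-probability at least $c'/2$.

*Step 3: changing back.* Consider the family of edges on which that event depends. Under $Q$, the log-likelihood ratio of its new law to its original law has mean at most $(C+\eta/2)x$, by (3). Its variance is
$$p\sum_v\int q_v\log^2(q_v/\nu_v)\,d\rho=O(x).$$
The log-likelihood ratio is therefore at most $(C+3\eta/4)x$ with $Q$-probability $1-O(1/x)$. For large $x$, the original probability of the event is at least $(c'/4)e^{-(C+3\eta/4)x}\ge e^{-(C+\eta)x}$. ∎

We next let the landmarks and weights depend on the graph. Write $\mathbf z_u=d_uX_{u,S}$, and let $W$ be the set of endpoints of $S$. For $u\notin W$, the vector $\mathbf z_u$ depends only on $S$ and the edges from $u$ to $W$. Its *reference law*, for either community, is obtained by holding $S$ fixed and drawing those edges afresh.

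**Lemma 4.4 (Selection in Hindsight).** *Let $1\le pk=O(\log\Delta)$ and $\pi_0=\log^3\Delta/\Delta$. Very likely, the following holds for every set $S$ of at most $k$ edges and for both communities. Every closed halfspace of reference probability $\pi\ge\pi_0$ contains $\mathbf z_u$ for at least $\pi n/8$ nodes $u\notin W$ of that community.*

*Proof.* Fix $W$ with $|W|\le2k$, condition on the edges inside $W$, and fix $S$ among those edges. The $N\ge n/4$ vectors of one community outside $W$ are then independent samples from the reference law.

We use the relative Vapnik–Chervonenkis inequality (Anthony and Shawe-Taylor, 1993). For a class of sets with growth function $\Pi$, it bounds the probability that some set has $P-\hat P_N>y\sqrt P$ by $4\Pi(2N)e^{-Ny^2/4}$. Halfspaces have VC dimension at most $k+1$. Taking $y=\sqrt{\pi_0}/2$, the claim fails for this $S$ with probability at most
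$$8(en/k)^{k+1}e^{-n\pi_0/64}.$$

There are at most $(en/2k)^{2k}$ choices of $W$. Very likely all degrees are at most $3\Delta$, so we need only consider sets $W$ that span at most $3\Delta k$ edges. Each leaves at most $(3e\Delta)^k$ choices of $S$. Since $n/k\le\Delta$, the union bound is
$$\exp\big(O(k\log\Delta)-n\pi_0/64\big)=n^{-\omega(1)}.\qquad∎$$

*Proof of Proposition 4.1.* Fix $\eta>0$ and let $\varepsilon'=\max\{9\varepsilon,\pi_0\}$, so that $\log(1/\varepsilon')=(1-o(1))\ell$. Take
$$k=\left\lfloor\frac{\log(1/\varepsilon')}{(C+\eta)p}\right\rfloor,$$
and assume the conclusion of Lemma 4.4 and the degree bounds.

Consider any $S$ with $|S|\le k$ and any $w,b$, and put $\tau=2\Delta b$. For $u\notin W$, equation (1) gives
$$\psi_-(Y_u)\le2\Delta\langle w,X_{u,S}\rangle\le\psi_+(Y_u).$$
So $u\in U$ is misclassified if $\psi_+(Y_u)\le\tau$, and $u\in V$ is misclassified if $\psi_-(Y_u)\ge\tau$. Both conditions define closed halfspaces in $\mathbf z_u$, because $Y_u=\langle w,\mathbf z_u\rangle$. By Lemma 4.3, one of them has reference probability at least $\varepsilon'$. Lemma 4.4 then gives at least $\varepsilon'n/8>\varepsilon n$ errors. Letting $\eta\to0$ proves the first claim.

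For arbitrary classifiers, take $k=\lfloor\log(1/\varepsilon')/(8p)\rfloor$. The entries of $\mathbf z_u$ are nonnegative, so $\mathbf z_u=0$ is a halfspace condition. Its reference probability is at least $e^{-4p|W|}\ge\varepsilon'$. Each community therefore has more than $\varepsilon n$ zero rows, and the classifier errs on all the zero rows of one community. ∎

We now state the matching construction and the conditions under which it extends to zero error. The proofs are deferred to Appendices A.2 and A.3.

**Proposition 4.5 (The Lower Bound Is Attained).** *With high probability:*

1. *If $\varepsilon\ge\log^2\Delta/\Delta$, then $k(\varepsilon)\le(1+o(1))\,n\ell/(C\Delta)$.*
2. *If $C^+>0$, then $k(0)\le(1+o(1))\,n\log\Delta/(C^+\Delta)$.*

**Proposition 4.6 (The Constants).** *We have $0<C<\infty$. Also $C^+>0$ unless $\theta$ is a negative constant. Moreover, $C^+=C$ in each of the following cases:*

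1. *$\alpha_1=\alpha_2>1/2$;*
2. *$\sigma_1=\sigma_2$ and $\alpha_1+\alpha_2=1$;*
3. *$\sigma_1=\sigma_2=0$ and $\alpha_1+\alpha_2\ge1$.*

In these three cases, $k(\varepsilon)\sim n\ell/(C\Delta)$ for every $\varepsilon\to0$, including $\varepsilon=0$. The cost stops growing near $\varepsilon=1/\Delta$ because the few remaining errors can each be repaired with one extra landmark. Selection by effective resistance makes no such repairs.

**Proposition 4.7 (Effective Resistance Loses an Unbounded Factor).** *Suppose also that $\Delta=n^{o(1)}$, and let $k\le n\log n/(20\Delta)$. Compute effective resistances in the underlying multigraph with unit conductances. Let $S$ consist either of the $k$ edges of highest resistance, or of $k$ independent samples drawn in proportion to resistance. With high probability, some $u\in U$ and $v\in V$ have $X_{u,S}=X_{v,S}=0$.*

The proof is in Appendix A.4. Whenever $C^+>0$, both rules need $\Omega(\log n/\log\Delta)$ times the optimal number of landmarks for exact separation.

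## 5 Related Work

**Temporal edge embeddings.** The TDLG, the TSBM, mean-edge embeddings and the question of feature selection all come from Chanpuriya et al. (2022). The temporal event graph of Mellor (2018) is an earlier representation with one node per interaction. We know of no previous bounds on the number of TDLG features that must be kept.

**Communities from partial information.** The closest statistical work is by Yun, Lelarge and Proutière (2014). They observe $k$ uniformly random adjacency columns of a static block model. They show that all but a vanishing fraction of nodes can be classified exactly when $k\Delta/n\to\infty$, and give an exponential error bound with an unspecified constant. Our lower bound allows columns to be chosen in hindsight and identifies the constant for linear classifiers on TDLG features. Gadde et al. (2016) and Basu et al. (2026) study recovery under query budgets, which limit what is observed. Here the selector observes everything. Maximizing $\Gamma_s(f)$ over $s$ and all functions $f$ gives the Chernoff–Hellinger divergence of Abbe and Sandon (2015). Exponential tilting is the classical route to such exponents.

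**Domination and resistance.** The gap between $\log\Delta$ and $\log n$ parallels the gap between optimal and random dominating sets in random graphs (Glebov, Liebenau and Szabó, 2015). Our repair step adapts the alteration argument for dominating sets (Alon and Spencer, 2016). Sampling by effective resistance is due to Spielman and Srivastava (2011). The approximation of resistances by inverse degrees in Appendix A.4 is due to von Luxburg, Radl and Hein (2014). The compactness of exponential sums behind Lemma 4.2 is classical (Braess, 1986). We include short proofs of these last two facts in the forms we need.

## 6 Conclusion

We have found the asymptotic number of TDLG features needed to classify the communities of a sampled TSBM linearly, at every vanishing error level down to $\log^2\Delta/\Delta$. The answer is governed by a sparse approximation problem for the time kernel. On the families of Proposition 4.6 the same formula extends to exact separation, and when $\Delta=n^{o(1)}$ effective resistance misses it by an unbounded factor.

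Exact separation is not fully settled outside those families. If $0<C^+<C$, our bounds on $k(0)$ agree only in order. If $\theta$ is a negative constant, we prove only the lower bound on $k(0)$. We also do not address low-rank approximations, which combine columns instead of selecting them.

## A Appendix

### A.1 Proof of Lemma 4.2

At zero variance, every atom of $\rho$ has mass at least 1, so $\bar f=f$ on the support. Assume that the variances are positive and that the lemma fails. Then there are $\zeta_j\to0$, $s_j\to s\in[\delta,1-\delta]$ and $f_j\in\mathcal F_r$ with $\Gamma_{s_j}(\bar f_j)>C_r+\delta$. By (2),
$$\rho(|f_j|>M)\le\zeta_j+O(e^{-\delta M}).\tag{4}$$

*Local boundedness.* The function $h_j=f_j/K$ is a combination of at most $r$ real exponentials $e^{\lambda_it}$. For any step $\tau>0$, the coefficients $c_l$ of $\prod_i(z-e^{\lambda_i\tau})$ give a recurrence $\sum_lc_lh_j(t+l\tau)=0$, valid for all $t$. Solving for the term with the largest coefficient and shifting $t$ gives
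$$|h_j(t)|\le\sum_{0<|l|\le r}|h_j(t+l\tau)| .$$
Fix $T$. The measure $\rho$ has a positive continuous density. So by (4), for large $M$ and $j$, the set $\{|h_j|>M\}\cap[-T-r,T+r]$ has length less than $1/(2r)$. For each $|t|\le T$, some $\tau\in(0,1)$ puts all $2r$ points on the right outside this set. Thus $|h_j|\le2rM$ on $[-T,T]$.

*The limit.* Each $h_j$ has at most $r$ monotone pieces. By Helly's selection theorem, a subsequence converges pointwise to a function $h$. Each $h_j$ solves $P_j(d/dt)h_j=0$ for a real-rooted polynomial $P_j$ of degree at most $r$, which we scale to have largest coefficient of absolute value 1. Along a further subsequence, $P_j\to P\ne0$, and $P$ is real-rooted by Hurwitz's theorem. Dominated convergence gives $P(d/dt)h=0$ in distributions.

Hence $h$ is almost everywhere a combination of terms $t^le^{\lambda t}$, where $\lambda$ is a root of $P$ and $l$ is less than its multiplicity. So $f=hK$ is a combination of the corresponding derivatives of translates of $K$. Replacing derivatives by finite differences shows that $f$ is a uniform limit of members of $\mathcal F_r$. In particular, $\Gamma_s(f)\le C_r$.

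Finally, $\bar f_j$ differs from $f_j$ on a set of measure at most $\zeta_j$, so a subsequence of $\bar f_j$ converges to $f$ almost everywhere. The integrand of $\Gamma$ is bounded above. Fatou's lemma gives $\limsup\Gamma_{s_j}(\bar f_j)\le C_r$, a contradiction. ∎

### A.2 Proof of Proposition 4.5

Choose $r$, $s$ and $f=\sum_{i=1}^rc_iK(\cdot-t_i)$, with distinct $t_i$ and nonzero $c_i$, such that $C'=2\Gamma_s(f)/r>0$ is close to $C$. For part 2, choose $C'$ close to $C^+$ instead, and perturb one coefficient so that $\int f\,d\rho>0$. In that part, $\ell=\log\Delta$.

Fix $\eta>0$ and then a much smaller $\zeta>0$. Put
$$k=\left\lceil\frac{(1+3\eta)\ell}{C'p}\right\rceil,\qquad x=pk,\qquad N=\lfloor2k/r\rfloor .$$

*Choosing landmarks.* Fix $W_0\subset U$ of size $N$ and expose the edges inside it. Take disjoint intervals $I_i$ centered at $t_i$, of length at most $\zeta$. Let $M_i$ be a maximal matching among the exposed edges with times in $I_i$. The nodes missed by $M_i$ span no such edge. So each matching misses at most $\zeta N$ nodes, except with probability
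$$r\,2^Ne^{-\Omega(pN^2)}=n^{-\omega(1)}.$$

Let $S=\bigcup_iM_i$, so $|S|\le k$, and let $W\subseteq W_0$ be its set of endpoints. Call a node *complete* if all $r$ matchings cover it. Give an edge of $M_i$ weight $c_i$ if both endpoints are complete, and weight $|c_i|$ otherwise. The functions $f_v$ are uniformly bounded. All but $O(\zeta N)$ nodes of $W_0$ satisfy $\|f_v-f\|_\infty=O(\zeta)$.

*Nodes outside $W_0$.* Expose the edges between $W$ and the complement of $W_0$. Set
$$P_U=\int(1+\theta)(1-e^{-(1-s)f})\,d\rho,\qquad P_V=\int(1-\theta)(1-e^{sf})\,d\rho .$$
Take $\tau=pN(P_U-P_V)$ and the intercept $b=\tau/(2\Delta)$. Call $u\notin W_0$ *weak* if $u\in U$ and $Y_u\le\tau+\zeta x$, or if $u\in V$ and $Y_u\ge\tau-\zeta x$.

Apply Markov's inequality to $e^{-(1-s)Y_u}$ in the first case and to $e^{sY_u}$ in the second. Since
$$pNP_U-(1-s)\tau=pNP_V+s\tau=pN\,\Gamma_s(f),$$
each node is weak with probability at most
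$$\exp\big(-pN\Gamma_s(f)+O(\zeta x)\big)\le e^{-(1+2\eta)\ell}.$$
Given the edges inside $W_0$, these events are independent. Also $ne^{-\ell}\ge\log n$ and $\ell\to\infty$. A binomial tail bound shows that very likely at most $ne^{-\ell}/2$ nodes are weak.

Define the *margin* of $u$ as $d_u$ times its score, with the sign reversed for $u\in V$. We have $d_ub=\tau+o(x)$. So every node outside $W_0$ that is not weak has margin at least $\zeta x/2$. In part 1, $e^{-\ell}=\varepsilon$ and $N=o(\varepsilon n)$, so there are at most $\varepsilon n$ errors. Letting $C'\to C$ and $\eta\to0$ proves part 1.

*Endpoints of landmarks.* We continue with part 2. Very likely every node has $O(\log n)$ edges into $W_0$, so $Y_u=O(\log n)$ for all $u$.

For each $u\in W$, we have $f_u\ge g-O(\zeta)$ for one of the fixed functions $g=f$ or $g=|c_i|K(\cdot-t_i)$. All of these have positive integral. Very likely
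$$\sum_{e\ni u}g(t_e)=\Delta\int g\,d\rho+o(\Delta)$$
for all $u$ and all such $g$. By (1), every $u\in W$ has margin $\Omega(\Delta)$.

*Repair.* Let $D$ consist of the weak nodes and $W_0\setminus W$. Then $|D|\le n/\Delta+\zeta N$, and each node of $D$ has margin at least $-O(\log n)$.

Fix a bounded interval $J$ with $\rho(J)>0$. For a large constant $L$, choose a set $R$ disjoint from $W_0\cup D$ with $\lceil L\log n/p\rceil$ nodes in each community. This is at least $2|D|$. The edges between $D$ and $R$ are still unexposed. Greedily join each node of $D$ to a distinct node of $R$ in its own community, using an edge with time in $J$. Each step fails with probability $e^{-\Omega(L\log n)}$, so very likely all succeed.

Very likely every node outside $W$ also has $O(\log n)$ edges into $D\cup R$. Indeed, the unexposed such edges are Poisson with mean $O(\log n)$, and the exposed ones lie inside $W_0$.

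Add the new matching to $S$. Give its edges weight $L'\log n/\Delta$ in $U$ and $-L'\log n/\Delta$ in $V$, where $L'$ is a large constant. Very likely every node has $\Omega(\Delta)$ edges with times in $J$. So the first sum in (1) raises the margin of each new endpoint by $\Omega(L'\log n)$, which covers its deficit.

The second sum in (1) changes by $O(\log^2n/\Delta)=O(1)$ outside $W$, and by $O(\log n)$ on $W$. These changes are smaller than the respective margins. All nodes are now classified correctly, using $(1+O(\zeta))k$ landmarks. Letting $C'\to C^+$ and $\eta,\zeta\to0$ proves part 2. ∎

### A.3 Proof of Proposition 4.6

Since $\Gamma_s\le4$, we have $C\le8$. For bounded $f$,
$$\Gamma_s(\lambda f)=2s(1-s)\lambda\int\theta f\,d\rho+O(\lambda^2).$$
The Gaussian kernel has a positive Fourier transform. Hence no nonzero finite signed measure on the support of $\rho$ annihilates all of $\mathcal F=\bigcup_r\mathcal F_r$. Applying this to $\theta\rho$ gives $C>0$.

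If $C^+=0$, then $\int f\,d\rho\ge0$ implies $\int\theta f\,d\rho\le0$ on the vector space $\mathcal F$. So $(\theta+c)\rho$ annihilates $\mathcal F$ for some $c\ge0$, which forces $\theta=-c$.

If $\theta$ is a positive constant, the first bound in (2) shows that $\Gamma_s(f)>0$ implies $\int f\,d\rho>0$. This proves case 1.

Now let $\sigma_1=\sigma_2$, and put $\bar\theta=\alpha_1+\alpha_2-1$. The reflection $t\mapsto\mu_1+\mu_2-t$ preserves $\rho$ and $\mathcal F_r$, and turns $\theta$ into $2\bar\theta-\theta$. For $f^*(t)=-f(\mu_1+\mu_2-t)$, it follows that
$$\Gamma_{1-s}(f^*)=\Gamma_s(f)+2\bar\theta\int\big[(1-s)(1-e^{sf})-s(1-e^{-(1-s)f})\big]d\rho.\tag{5}$$
In case 2 the last term vanishes, and one of $f,f^*$ has nonnegative integral.

In case 3 we may assume $\mu_1\ne\mu_2$, since otherwise $\theta$ is a positive constant. A member of $\mathcal F_1$ has constant sign. If it is negative, (5) shows that $f^*\ge0$ does at least as well. For $r\ge2$ and any $s$, the maximizer is $f(\mu_i)=\log(\alpha_i/(1-\alpha_i))$. Its integral is nonnegative because $\alpha_1+\alpha_2\ge1$. ∎

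### A.4 Proof of Proposition 4.7

It suffices to take $k=\lfloor n\log n/(20\Delta)\rfloor$. The row $X_{u,S}$ is zero exactly when no landmark meets the closed neighborhood of $u$.

*Resistances.* Let $\mathbf M$ be the adjacency matrix, $\mathbf D$ the degree matrix and $\mathbf L=\mathbf D-\mathbf M$. With high probability, all edge multiplicities are $O(1)$. In the TSBM, $\mathbf L$ is a sum of independent positive semidefinite matrices of norm 2. Its expectation has all eigenvalues $\Omega(\Delta)$ on $\mathbf 1^\perp$. By the matrix Chernoff bound (Tropp, 2012), the same holds for $\mathbf L$ except with probability $ne^{-\Omega(\Delta)}$.

For an edge $uv$, put $\mathbf y=\mathbf D^{-1}(\mathbf e_u-\mathbf e_v)$ and $\mathbf h=\mathbf M\mathbf y$. Then $\mathbf e_u-\mathbf e_v=\mathbf L\mathbf y+\mathbf h$, with $\mathbf h\perp\mathbf 1$ and $\|\mathbf h\|^2=O(1/\Delta)$. The resistance is therefore
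$$R_{uv}=\mathbf y^\top\mathbf D\mathbf y+\mathbf y^\top\mathbf M\mathbf y+\mathbf h^\top\mathbf L^+\mathbf h=\frac1{d_u}+\frac1{d_v}+O(\Delta^{-2}).\tag{6}$$

*Sampling.* Condition on the graph. By (6), each sample picks any given edge with probability $(1+o(1))/m$. At most $9\Delta^2$ edges meet a closed neighborhood, so each row is zero with probability at least $n^{-0.46}$. Greedily choose $n^{1-o(1)}$ nodes in one community at pairwise distance at least 4. Their neighborhoods meet disjoint sets of edges, so the events that their rows are zero are pairwise negatively correlated. By Chebyshev's inequality, one of these rows is zero with high probability. The same argument applies to the other community.

*Highest resistances.* Return to the Poisson model. Set aside a set $T$ with $\lceil\sqrt n\rceil$ nodes from each community. Let $G'$ be the graph on the other nodes, with degrees $d'$. For an edge $vz$ of $G'$, put $\varphi(vz)=1/d'_v+1/d'_z$.

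Very likely each node has $O(1)$ edges to $T$. Choose a constant $L$ so that $L\Delta^{-2}$ bounds both the error in (6) and $|R_{vz}-\varphi(vz)|$ on $G'$. Let $y_*$ be the $k$-th largest value of $\varphi$. Every selected edge then has resistance at least $y_*-L\Delta^{-2}$.

We claim that very likely at most $(1+o(1))k$ edges of $G'$ have $\varphi\ge y_*-2L\Delta^{-2}$. Let $\Phi(y)$ count the edges of $G'$ with $\varphi\ge y$ and both degrees at most $3\Delta$. Adding an edge changes $\Phi(y)$ by $O(\Delta)$.

We use the following Poisson concentration inequality (Wu, 2000). If adding a point changes a functional by at most $\beta$, and the total intensity is $\Lambda$, then a deviation $t\le\beta\Lambda$ from the mean has probability at most $2\exp(-\Omega(t^2/\beta^2\Lambda))$. There are only $O(\Delta^2)$ distinct functionals $\Phi(y)$. So very likely all of them are within $n^{2/3}=o(k)$ of their means.

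By the Mecke formula, $\mathbb E\Phi(y)$ is a weighted sum, over pairs $vz$, of the probability that an added edge $vz$ is counted. In each term, the number of edges from $v$ to nodes other than $z$ is Poisson with mean $(2+o(1))\Delta$. It is independent of the other contributions to the two degrees.

Lowering this number by $\lceil18L\rceil+1$ raises $\varphi$ by at least $(2L+1/9)\Delta^{-2}$. It multiplies the point probability by $1+o(1)$, outside an event of probability $n^{-\omega(1)}$. Hence, uniformly in $y$,
$$\mathbb E\Phi(y-2L\Delta^{-2})\le(1+o(1))\,\mathbb E\Phi(y+\Delta^{-2}/9)+1 .$$
Since $\Phi(y_*+\Delta^{-2}/9)<k$, the claim follows.

Let $Z$ contain the endpoints of the edges in the claim, together with all nodes of $G'$ that have no neighbor with $d'\le2\Delta$. The concentration inequality shows that very likely at least $n/3$ nodes have $d'\le2\Delta$. Any two disjoint sets of sizes $k/10$ and $n/4$ are joined by an edge, except with total probability $4^ne^{-\Omega(n\log n)}$. Thus $|Z|\le2.2k$.

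The set $Z$ depends only on $G'$. Given $G'$, each $u\in T$ independently has no edge to $Z$ with probability at least $e^{-4p|Z|}\ge n^{-0.44}$. Its number of edges to the rest of $G'$ is an independent Poisson variable with mean $2\Delta-O(\log n)$. Because $\Delta\ge\log^2n$, this number is at least $2\Delta$ with probability bounded below by a constant. So very likely at least $n^{0.05}$ nodes of $T$ in each community have both properties.

The number of edges inside $T$ is Poisson with mean $O(\Delta)$. The number of nodes of $G'$ with two or more edges to $T$ is a sum of independent indicators with mean $O(\Delta^2)$. Very likely, then, only $n^{o(1)}$ nodes of $T$ are within distance two of another node of $T$. In each community, choose a node $u$ with both properties that is not among these.

An edge that meets the closed neighborhood of $u$ is of one of two kinds.

- It lies in $G'$ and has an endpoint outside $Z$. Then its resistance is below $y_*-L\Delta^{-2}$.
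- It is an edge $uv$ with $v\notin Z$. Then $v$ has a neighbor $z$ in $G'$ with $d'_z\le2\Delta\le d_u$. So $R_{uv}\le\varphi(vz)+L\Delta^{-2}<y_*-L\Delta^{-2}$.

No such edge is selected, and hence $X_{u,S}=0$. ∎
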